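\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{counterexample}{Counterexample}
\newtheorem{remark}{Remark}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\wX}{\widetilde X}

\title{Image Registration and Optimal Warps:\\ Identifiability, Rigidity, and Stability for Morse Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random image $X$ on $[0,1]^d$ is seen only after a random deformation, as $X\circ T^{-1}$. For $d=1$, Chakraborty and Panaretos showed that a rank one process and an increasing warp with identity mean can be separated. For $d\ge2$, a warp can move points along level sets without being seen, and their argument does not apply. We prove that identifiability nevertheless holds in every dimension, if ``increasing'' is read as ``gradient of a convex function''. The unknown template is any smooth Morse function. The warps have identity mean and obey unknown deterministic bounds on their $C^2$ norm and inverse Jacobian. Random brightness and contrast may depend on the warp. An analogous theorem holds on closed Riemannian manifolds. The gradient condition is sharp in this sense: among convex, isotropic constraints on the Jacobian that allow all small symmetric strains, exactly those that force a gradient give identifiability. Under bounds on derivatives of all orders, the separation is stable with every H\"older exponent below one. If these bounds are known and the contrast stays away from zero, the template and all the warps can be estimated from $n$ fully observed images at rate $n^{-1/2+\epsilon}$, for every $\epsilon>0$.
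\end{abstract}

{\footnotesize\tableofcontents}

\section{Background and Contributions}

\subsection*{Background}

Images of similar objects differ in their grey values (amplitude variation) and in the places where those values occur (phase variation). The usual model for an observed image is
\begin{equation}\label{model}
\wX=X\circ T^{-1},
\end{equation}
where $X$ is a latent random function on $Q=[0,1]^d$ and the warp $T$ is a random homeomorphism of $Q$. To register a sample is to recover both factors. No method can do this consistently unless the law of $\wX$ determines them.

For curves, \citet{CP21} asked what must be assumed for this to hold when
\begin{itemize}
\item[(a)] $T$ is strictly increasing, and
\item[(b)] $\E T=\Id$.
\end{itemize}
They proved identifiability for $C^1$ curves and warps when $X=\xi\phi$ has rank one, and gave counterexamples at rank two; see also \citet{WK19}. Their tool is the local variation measure, proportional to $|X'(t)|\,dt$. A warp pushes this measure forward, so the template can be read from a Wasserstein barycentre. Later identifiability results, such as those of \citet{FH19} and \citet{CM23}, also concern a one-dimensional clock.

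For surfaces and volumes there is a new obstacle. An image supplies one number at each point, while a warp has $d$ components, and motion along level sets leaves no trace. This is the aperture problem \citep{HS81}. Statistical work on deformable templates handles it by a parametric family, a prior or a penalty \citep{AGP91,AAT07,BGL09}. Even in parametric families, consistency for the true template is delicate \citep{BC11}. We know of no theorem that identifies an unknown smooth template and a nonparametric warp law in \eqref{model} when $d\ge2$.

The closest results concern measures. If $T$ is the gradient of a convex function and $\E T=\Id$, then an absolutely continuous probability measure $\mu$ on $Q$ is the unique Wasserstein barycentre of $T_\#\mu$ \citep{AC11,BK18,ZP19}. These theorems rest on conservation of mass, so that densities acquire a Jacobian factor. Grey values in \eqref{model} acquire no such factor. Local variation does not bridge the gap, because warps do not push $|\nabla X|\,dx$ forward to $|\nabla\wX|\,dx$ when $d\ge2$.

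\subsection*{Contributions}

We keep (b) and replace (a) by the condition used for measures:
\begin{itemize}
\item[(a$'$)] $T$ is the gradient of a strictly convex function.
\end{itemize}
For $d=1$ this is (a). In general it says that $T$ is an optimal transport map \citep{Br91}. No mass is transported in our model.

\begin{enumerate}
\item We prove that the rank one model is identifiable in every dimension, for smooth Morse templates and warps with bounded $C^2$ norm and bounded inverse Jacobian (Theorem~\ref{ident}). There is a version on closed manifolds (Theorem~\ref{manifold}). Higher ranks are allowed if the latent image is determined by its critical values and (b) holds conditionally (Corollary~\ref{rank}).
\item We show that (a$'$) removes the aperture problem for a single image. This needs only a $C^1$ template with finitely many stationary points, and no differentiability of the warp (Theorem~\ref{rigid}).
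\item We characterise the identifiable models among convex, isotropic constraints on the Jacobian that allow small symmetric strains. They are those that imply (a$'$) (Theorem~\ref{sharp}).
\item Under bounds on all derivatives, we prove stability with every exponent below one (Theorem~\ref{stable}). This gives error bounds for an estimator without a roughness penalty, under complete, discrete or noisy observation and under departures from rank one (Theorem~\ref{rates}).
\end{enumerate}

The proofs replace the barycentre by a transport equation. Suppose that two models produce the same images. The difference $V=T_1-T_2$ of their warps has a symmetric Jacobian, and it follows that
\[
(b\cdot\nabla)V=\nabla(\phi_1-\phi_2)+O(|V|),
\]
where $b$ is a random vector field that always points uphill for the template $\phi_1$. The forcing term is unknown, but it is deterministic, and $\E V=0$. It therefore drops out of the expected energy. An estimate with weights of Carleman type then carries the equality $V=0$ down from one critical level of $\phi_1$ to the next. Separate arguments start the descent at peaks and continue it through saddles.

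Aligning two known images $f$ and $\phi$ under (a$'$) means solving $f(\nabla u)=\phi$. Uniqueness for equations of this form, starting from singular points, is a classical theme in shape from shading \citep{Bru82,Ol91} and in convex control \citep{Go05}. Those works are precedents for Theorem~\ref{rigid}. In Theorem~\ref{ident}, $\phi$ is itself unknown, and a whole population of such equations is coupled only through (b).

\section{Identifiability and Counterexamples}

Write $\|h\|_k$ for the largest supremum norm of the partial derivatives of $h$ of order at most $k$. A \emph{face} of $Q$ is obtained by fixing some coordinates, possibly none, at $0$ or $1$.

\begin{definition}[Templates]
A function $\phi\in C^\infty(Q)$ is \emph{Morse} if, on each face of positive dimension, all critical points of its restriction are nondegenerate and lie in the relative interior of that face. It is \emph{normalised} if $\phi(0)=0$, $\|\phi\|_0=1$ and $\partial_1\phi(0)\ge0$.
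\end{definition}

Morse functions form an open set. They are also dense: by Sard's theorem, $\phi(x)+v\cdot x$ is Morse for almost every $v$. A Morse function has $\partial_1\phi(0)\ne0$, so exactly one affine change of its values normalises it.

\begin{definition}[Optimal warps]
An \emph{optimal warp} is a homeomorphism $T=\nabla u$ of $Q$ onto itself, where $u\in C^1(Q)$ is strictly convex. The class $\T_M$ consists of the $C^2$ optimal warps with $\|T\|_2\le M$ and $DT\succeq M^{-1}I$.
\end{definition}

These classes are infinite dimensional. For large $M$, $\T_M$ contains $\Id+\nabla v$ for every cosine series $v=\sum_m a_m\prod_j\cos(\pi m_jx_j)$ of small $C^3$ norm. Centred random coefficients give (b).

\begin{theorem}[Identifiability]\label{ident}
Let $d\ge1$. For $j=1,2$, let $X_j=\zeta_j+\xi_j\phi_j$, where $\phi_j$ is a normalised Morse function and $\zeta_j,\xi_j$ are real random variables with $\xi_j\ne0$ almost surely. Let $T_j$ be a random element of $\T_M$, for some finite $M$, with $\E T_j=\Id$. Then
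\[
X_1\circ T_1^{-1}\overset d=X_2\circ T_2^{-1}
\iff
\Big\{\phi_1=\phi_2,\quad(\zeta_1,\xi_1,T_1)\overset d=(\zeta_2,\xi_2,T_2)\Big\}.
\]
\end{theorem}

All proofs are in Appendix~\ref{proofs}. The constant $M$ need not be known, and the warps need not be near the identity. The template may have any number of peaks and saddles. No independence is assumed.

Two limitations should be noted. For $d=1$, the theorem of \citet{CP21} needs less regularity than this one. For $d\ge2$, (a$'$) is a modelling assumption: we do not claim that every deformed image can be produced by an optimal warp.

Once the template is known, each image determines its own warp. This holds under much weaker conditions.

\begin{theorem}[Rigidity]\label{rigid}
Let $\Omega\subset\R^d$ be compact and convex with nonempty interior. Let $\phi\in C^1(\Omega)$ have a finite set of stationary points
\[
\mathcal K=\{x\in\Omega:\nabla\phi(x)\cdot(y-x)\le0\text{ for all }y\in\Omega\}.
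\]
Let $T_1,T_2$ be homeomorphisms of $\Omega$ onto the same set, each the gradient of a strictly convex $C^1$ function. If $\phi\circ T_1^{-1}=\phi\circ T_2^{-1}$, then $T_1=T_2$.
\end{theorem}

For a Morse function on $Q$, each point of $\mathcal K$ is a vertex or a critical point on a face, so $\mathcal K$ is finite. We next examine the assumptions of Theorem~\ref{ident}.

\begin{counterexample}[Small twists]\label{twist}
Let $d\ge2$, let $a$ be the centre of $Q$, and put $\phi_1(x)=1-4|x-a|^2/d$. Take a nonzero smooth function $\chi$ supported in $(1/8,1/4)$. Let $R_\pm$ rotate the first two coordinates of $x-a$ through the angle $\pm t\chi(|x-a|)$. Both maps preserve $\phi_1$. For small $t>0$, their average $h$ is a diffeomorphism of $Q$ that moves some points strictly closer to $a$. Thus $\phi_2=\phi_1\circ h^{-1}$ is a normalised Morse function different from $\phi_1$.

Let $T_1=\Id$, and let $T_2=R_\pm\circ h^{-1}$ with a fair random sign. Then $\E T_2=\Id$ and $\phi_2\circ T_2^{-1}=\phi_1\circ T_1^{-1}$. As $t\to0$, $T_2$ tends to $\Id$ in every $C^k$. So smallness and smoothness of the warps cannot replace (a$'$).
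\end{counterexample}

\begin{theorem}[Sharpness of the gradient condition]\label{sharp}
Let $d\ge2$. Let $\mathcal J$ be a convex set of invertible matrices that contains all symmetric matrices near $I$ and is invariant under conjugation by signed permutation matrices. In the model of Theorem~\ref{ident}, replace $\T_M$ by the $C^2$ diffeomorphisms of $Q$ with $DT(x)\in\mathcal J$ for all $x$ and $\|T\|_2+\|T^{-1}\|_1\le M$. The template is identifiable for all finite $M$ if and only if every matrix in $\mathcal J$ is symmetric. In that case all these warps are optimal.
\end{theorem}

In particular, the other natural reading of ``increasing'', namely $DT+DT^\top\succ0$, does not give identifiability.

\begin{counterexample}[Ridges]
Some condition on the template is needed beyond the absence of flat regions. On $[0,1]^2$, the function $\phi(x)=x_1$ is unchanged by the optimal warps $(x_1,\,x_2\pm(2\pi)^{-1}\sin\pi x_2)$, which average to $\Id$. The warp law is therefore not identifiable. This template fails the Morse condition on two edges.
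\end{counterexample}

The next result allows higher ranks. For a Morse function $X$, let $\iota(X)$ record its values at the vertices and, for each other face, its values at the critical points on that face in increasing order. Warps in $\T_M$ leave $\iota$ unchanged.

\begin{corollary}[Higher rank]\label{rank}
For $j=1,2$, let $X_j$ be a random Morse function that is a measurable function of $\iota(X_j)$. This function may be unknown and may depend on $j$. Let $T_j\in\T_M$ satisfy $\E[T_j\mid X_j]=\Id$. If $X_1\circ T_1^{-1}\overset d=X_2\circ T_2^{-1}$, then $(X_1,T_1)\overset d=(X_2,T_2)$.
\end{corollary}

For example, let $\phi$ be Morse with interior critical points $a_1,\dots,a_k$ at distinct heights. Take smooth bumps $\chi_l$ with disjoint interior supports and $\chi_l=1$ near $a_l$. For sufficiently small bounded scores $\xi_l$, the process $\phi+\sum_l\xi_l\chi_l$ satisfies the hypothesis, and its covariance can have rank $k$. The corollary does not conflict with the counterexamples of \citet{CP21}, since both competing models must satisfy its hypotheses.

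Finally, let $\mathcal M$ be a compact connected Riemannian manifold without boundary, such as a sphere, and put $\mathsf c=\mathrm{dist}^2/2$. Let $\T_M(\mathcal M)$ consist of the $C^2$ diffeomorphisms $T(x)=\exp_x\nabla u(x)$ with three properties: $\|\nabla u\|_{C^2}\le M$; the graph of $T$ is at distance at least $1/M$ from the cut locus in $\mathcal M\times\mathcal M$; and
\begin{equation}\label{cconvex}
u(y)+\mathsf c(y,Tx)\ge u(x)+\mathsf c(x,Tx)+M^{-1}\mathsf c(x,y)\qquad\text{for all }x,y.
\end{equation}
Condition \eqref{cconvex} is the counterpart of uniform convexity for the cost $\mathsf c$.

\begin{theorem}[Closed manifolds]\label{manifold}
The equivalence in Theorem~\ref{ident} holds on $\mathcal M$ under the following assumptions. Each $\phi_j$ is a $C^\infty$ Morse function with minimum $0$ and maximum $1$, and $\xi_j>0$. Each $T_j$ is a random element of $\T_M(\mathcal M)$ with $\E\log_xT_j(x)=0$ for all $x$.
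\end{theorem}

\section{Penalty-Free Methodology}\label{method}

We return to the cube. Let $\wX_i=\zeta_i+\xi_i\,\phi\circ T_i^{-1}$, $i=1,\dots,n$, be a sample from the model of Theorem~\ref{ident}. Fix a sequence $\mathbf M=(M_k)_{k\ge0}$ of finite constants, which may grow arbitrarily fast. Call a function or map \emph{$\mathbf M$-smooth} if its norm $\|\cdot\|_k$ is at most $M_k$ for every $k$. Let $\T_{\mathbf M}$ be the set of $\mathbf M$-smooth members of $\T_{M_2}$.

\begin{description}
\item[Step 1.] Form a bounded reconstruction $Y_i$ of each image. Under complete observation, $Y_i=\wX_i$. Under observation on a grid, with or without noise, divide $Q$ into equal cubes and fit a polynomial on each by least squares.
\item[Step 2.] Over normalised $\mathbf M$-smooth functions $\widehat\phi$, warps $\widehat T_i\in\T_{\mathbf M}$ and real numbers $\widehat\zeta_i,\widehat\xi_i$, minimise
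\begin{equation}\label{criterion}
\max_{i\le n}\big\|Y_i-\widehat\zeta_i-\widehat\xi_i\,\widehat\phi\circ\widehat T_i^{-1}\big\|_0
+\Big\|\frac1n\sum_{i=1}^n\widehat T_i-\Id\Big\|_0 .
\end{equation}
\item[Step 3.] Take $Y_i\circ\widehat T_i$ as the registered images.
\end{description}

A minimiser exists. The classes of templates and warps are compact by the Arzel\`a--Ascoli theorem, and a bound on \eqref{criterion} bounds the scalars. The second term of \eqref{criterion} is the sample form of (b), and no individual warp is shrunk towards the identity. The procedure does need the a priori bounds $\mathbf M$, so it is not tuning-free in the sense of \citet{CP21}. Any valid choice of $\mathbf M$ gives the same exponents below. We do not study the numerical solution of Step~2.

\section{Asymptotic Theory}

The rates follow from a quantitative form of Theorem~\ref{ident}.

\begin{theorem}[Stability]\label{stable}
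Let $\phi_1,\phi_2$ be $\mathbf M$-smooth, with $\phi_1$ Morse. Let $T_1,T_2$ be random elements of $\T_{\mathbf M}$ on one probability space. Suppose that
\[
\|\phi_1\circ T_1^{-1}-\phi_2\circ T_2^{-1}\|_0\le\delta\quad\text{almost surely},\qquad \|\E T_1-\E T_2\|_0\le\delta .
\]
For every $k\ge0$ and $\epsilon\in(0,1)$ there is $C=C(\phi_1,\mathbf M,k,\epsilon)$ such that
\[
\|\phi_1-\phi_2\|_k+\|T_1-T_2\|_k\le C\delta^{1-\epsilon}\quad\text{almost surely}.
\]
\end{theorem}

Write $\rho=\max_i\|Y_i-\wX_i\|_0$ and $\overline T=n^{-1}\sum_iT_i$.

\begin{theorem}[Rates of convergence]\label{rates}
Let $\phi$ be normalised, Morse and $\mathbf M$-smooth. Let $(\zeta_i,\xi_i,T_i)$ be i.i.d., with $T_i\in\T_{\mathbf M}$, $\E T_i=\Id$ and $|\xi_i|\ge\xi_0>0$. For every $k\ge0$ and $\epsilon\in(0,1)$ there is $C=C(\phi,\mathbf M,\xi_0,k,\epsilon)$ such that every minimiser of \eqref{criterion} satisfies
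\[
\|\widehat\phi-\phi\|_k+\max_{i\le n}\|\widehat T_i-T_i\|_k\le C\big(\rho+\|\overline T-\Id\|_0\big)^{1-\epsilon},
\]
and $\E\|\overline T-\Id\|_0^2\le C/n$. In particular, under complete observation the error is $O_P(n^{-1/2+\epsilon})$.
\end{theorem}

\begin{remark}\leavevmode
\begin{description}
\item[\normalfont\emph{Discrete and noisy observation.}] Suppose also that $|\xi_i|$ is bounded and that each image is recorded on a regular grid of $r$ points. Use polynomials of degree below $m$ on cubes of side $h$ in Step~1. Without noise, taking $h$ to be a large multiple of $r^{-1/d}$ gives $\rho=O(r^{-m/d})$. With i.i.d.\ centred sub-Gaussian noise, the standard bound is $\rho=O_P(h^m+\{\log(nr)/(rh^d)\}^{1/2})$. If $\log n=o(r)$, the best $h$ gives $\rho=O_P(\{\log(nr)/r\}^{m/(2m+d)})$. Here $m$ is arbitrary.

\item[\normalfont\emph{Departures from rank one.}] Suppose the latent images contain further terms $\delta\varepsilon_i$ with $\|\varepsilon_i\|_0\le1$, of any rank and any dependence. They can be counted as reconstruction error. Under complete observation $\rho\le\delta$, so the asymptotic error is at most $C\delta^{1-\epsilon}$.

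\item[\normalfont\emph{The exponent $1/2$ cannot be exceeded.}] Let $R_\pm$ add $\pm(2\pi)^{-1}\sin\pi x_1$ to the first coordinate. Observe $\phi\circ R_\pm^{-1}$ with probabilities $(1\pm t)/2$, and let $h_t$ be the mean of $R_\pm$. This is our model with template $\phi\circ h_t^{-1}$ and optimal warps $R_\pm\circ h_t^{-1}$. The templates for $t=0$ and $t=n^{-1/2}$ differ by order $n^{-1/2}$, while the total variation distance between the sample laws stays away from one. No estimator has error $o_P(n^{-1/2})$ under both.

\item[\normalfont\emph{Open points.}] We do not know whether $\epsilon$ can be taken to be zero. Nor do we know whether some fixed finite smoothness of the templates suffices in Theorem~\ref{ident} when $d\ge2$.
\end{description}
\end{remark}

\appendix
\section{Proofs of Formal Statements}\label{proofs}

The letters $C$ and $\kappa$ denote positive deterministic constants, which may change from line to line. Relations between random quantities hold almost surely.

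\subsection{Comparing two models}

The first lemma permits induction on the dimension. For a related fact about transport on the square, see \citet{Jh19}.

\begin{lemma}\label{faces}
An optimal warp maps each face of $Q$ onto itself. Its restriction to a face is an optimal warp of that face, and inherits membership of $\T_M$ or $\T_{\mathbf M}$.
\end{lemma}

\begin{proof}
Strict convexity gives $(Tx-Ty)\cdot(x-y)>0$ for $x\ne y$, and the same inequality for $T^{-1}$. Suppose $(Tx)_j=0<x_j$. Let $y$ be $x$ with its $j$th coordinate replaced by $0$. Then $(Tx-Ty)\cdot(x-y)=-x_j(Ty)_j\le0$, a contradiction. So $T^{-1}$ maps $\{x_j=0\}$ into itself. The same argument applies with $T$ and $T^{-1}$ exchanged, and to $\{x_j=1\}$. Every proper face is an intersection of such sets. On a face, $T$ is the gradient of the restricted potential, and its Jacobian is a principal submatrix of $DT$.
\end{proof}

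Now let $\phi=\phi_1$ be Morse and let $\phi_2\in C^\infty(Q)$. Let $T_j=\nabla u_j$ be random elements of $\T_M$ on one probability space. Put
\[
f=\phi\circ T_1^{-1},\qquad w=u_1-u_2,\qquad V=\nabla w=T_1-T_2,\qquad \psi=\phi-\phi_2,\qquad e=\phi_2-f\circ T_2 .
\]
Of these, $\psi$ is deterministic. Note that $\|f\|_2\le C$. Let $\gamma\ge0$ be a deterministic number with
\[
\|e\|_2\le\gamma,\qquad\|\E V\|_1\le\gamma .
\]
For identifiability we shall have $\gamma=0$. Let $\A$ be the finite set of critical points of $\phi$ in $Q$, all of which are interior. A \emph{peak} is a point of $\A$ with negative definite Hessian.

Define the $C^1$ vector fields
\[
b=\nabla f(T_1),\qquad\beta=\int_0^1\nabla f(T_1-sV)\,ds .
\]
Differentiating $\phi=f\circ T_1$ gives
\begin{equation}\label{fields}
b=(DT_1)^{-1}\nabla\phi,\qquad b\cdot\nabla\phi\ge\kappa|\nabla\phi|^2,\qquad\|b\|_1\le C,\qquad|\beta-b|\le C|V|.
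\end{equation}
Also
\begin{equation}\label{scalar}
\psi+e=f\circ T_1-f\circ T_2=\beta\cdot\nabla w .
\end{equation}
The gradient of the middle expression is $DV^\top b+DT_2^\top\{\nabla f(T_1)-\nabla f(T_2)\}$. Since $DV$ is symmetric, $DV^\top b=(b\cdot\nabla)V$. Hence
\begin{equation}\label{vector}
|(b\cdot\nabla)V-\nabla\psi|\le C(|V|+\gamma).
\end{equation}
This does not require $V$ to be small. The constants here and in Lemmas~\ref{energy} and~\ref{peak} depend only on $\phi$ and $M$.

\begin{lemma}[Energy estimate]\label{energy}
There are constants $C,p$ with the following property. Let $\min\phi-1\le c\le\max\phi$ and $0<\eta<1$. Let $N$ be the set of points of $Q$ within distance $\eta$ of some $a\in\A$ with $\phi(a)>c$, and let $\sigma=\sup_{N\cup\partial Q}|V|$. Then
\[
\E\int_{\{\phi\ge c+\eta^2\}}|V|^2\le C\eta^{-p}\,(\E\sigma^2+\gamma^2).
\]
\end{lemma}

\begin{proof}
Put $\ell(t)=t+(t^2+\eta^4)^{1/2}$. For $\tau\ge2$, to be chosen below, define a deterministic $C^1$ weight by
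\[
g=\Theta\circ\phi,\qquad\Theta(s)=\Big[(s-c)_+\prod_{a\in\A:\,\phi(a)>c}\ell(s-\phi(a))\Big]^\tau .
\]
Since $\ell(t)\ell(-t)=\eta^4$, we have $g\le C_\tau$ on $Q$ and $g\ge\eta^p/C_\tau$ on $\{\phi\ge c+\eta^2\}$, where $p=\tau(2+4|\A|)$. For $s>c$,
\begin{equation}\label{logder}
\frac{\Theta'(s)}{\tau\,\Theta(s)}=\frac1{s-c}+\sum_{a\in\A:\,\phi(a)>c}\frac1{\{(s-\phi(a))^2+\eta^4\}^{1/2}} .
\end{equation}

We claim that, for a constant $\kappa_0$ independent of $\tau,\eta,c$,
\begin{equation}\label{uphill}
b\cdot\nabla g\ge0\ \text{ on }Q,\qquad b\cdot\nabla g\ge\kappa_0\tau g\ \text{ on }Q\setminus N.
\end{equation}
The first inequality follows from \eqref{fields}. The second is trivial where $\phi\le c$. So take $x\notin N$ with $\phi(x)>c$, and let $a$ be the nearest point of $\A$. Nondegeneracy and compactness give $|\nabla\phi(x)|\ge\kappa|x-a|$. Taylor's formula gives $|\phi(x)-\phi(a)|\le C|x-a|^2$. Evaluate \eqref{logder} at $s=\phi(x)$.
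\begin{itemize}
\item If $\phi(a)>c$, then $|x-a|\ge\eta$, and the term indexed by $a$ is at least $\kappa|x-a|^{-2}$.
\item If $\phi(a)\le c$, then $\phi(x)-c\le C|x-a|^2$, and the first term is at least $\kappa|x-a|^{-2}$.
\end{itemize}
In both cases \eqref{fields} gives \eqref{uphill}. If $\A$ is empty, then $|\nabla\phi|\ge\kappa$, and the first term of \eqref{logder} suffices.

Let $U=V-\E V$. The divergence theorem for $g|U|^2b$ reads
\[
\int_Q|U|^2\,b\cdot\nabla g=\int_{\partial Q}g|U|^2\,b\cdot\nu-\int_Qg|U|^2\operatorname{div}b-2\int_Qg\,U\cdot(b\cdot\nabla)U .
\]
By \eqref{vector}, $(b\cdot\nabla)U=\nabla\psi+O(|U|+\gamma)$. On $N\cup\partial Q$ we have $|U|\le\sigma+\gamma$. Using \eqref{uphill}, we obtain
\[
\kappa_0\tau\int_Qg|U|^2\le C_0\int_Qg|U|^2-2\int_Qg\,U\cdot\nabla\psi+C_\tau(\sigma+\gamma)^2,
\]
with $C_0$ independent of $\tau$. Fix $\tau$ so that $\kappa_0\tau\ge C_0+1$, and take expectations. The term containing $\nabla\psi$ vanishes, because $g$ and $\psi$ are deterministic and $\E U=0$. The lower bound on $g$ and the inequality $|V|\le|U|+\gamma$ finish the proof.
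\end{proof}

\subsection{Behaviour at critical points}

\begin{lemma}[Averaging]\label{avg}
Let $z$ be a deterministic vector and $Z$ a bounded random vector in a Euclidean space. Suppose that, for some $t\ge0$,
\[
\langle z,Z\rangle\ge\kappa|Z|^2-Kt|Z|,\qquad|z|\le K(|Z|+t),\qquad|\E Z|\le Kt.
\]
Then $|z|+|Z|\le Ct$, where $C$ depends only on $\kappa$ and $K$.
\end{lemma}

\begin{proof}
The first two inequalities give $\langle z,Z\rangle\ge\kappa'|z|^2-Ct^2$. Taking expectations gives $\kappa'|z|^2\le Kt|z|+Ct^2$, so $|z|\le Ct$. The first inequality then gives $\kappa|Z|\le|z|+Kt$.
\end{proof}

The next proof adapts the convex duality argument for uniqueness of barycentres \citep{AC11}. We apply it first to the critical points and then to the inverse Hessians.

\begin{lemma}[Position and curvature of a peak]\label{peak}
There is $\gamma_0>0$ such that, if $\gamma\le\gamma_0$, then $|V(a)|+|DV(a)|\le C\gamma$ at every peak $a$.
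\end{lemma}

\begin{proof}
\emph{Position.} The map $G=T_2^{-1}\circ T_1$ satisfies $\|G\|_2\le C$ and $\phi_2\circ G=\phi+e\circ G$. For small $\gamma$, the right side has exactly one critical point within $C\gamma$ of each point of $\A$, and no others. Let $\mathcal B$ be the deterministic set of critical points of $\phi_2$. For almost every outcome there is thus a bijection $\pi:\A\to\mathcal B$ with
\[
|T_1(a)-T_2(\pi a)|\le C\gamma\qquad\text{for all }a\in\A .
\]
Adding the strong convexity inequalities for $u_1$ at $x$ and for $u_2$ at $y$ gives
\begin{equation}\label{convex}
w(y)-w(x)\ge(T_1x-T_2y)\cdot(y-x)+M^{-1}|y-x|^2 .
\end{equation}
Put $\Lambda(\pi)^2=\sum_{a\in\A}|\pi a-a|^2$ and $S=\sum_{\mathcal B}w-\sum_{\A}w$. Let $\pi_0$ be a deterministic bijection that minimises $\Lambda$. By \eqref{convex},
\[
S\ge\kappa\Lambda(\pi)^2-C\gamma^2\ge\kappa\Lambda(\pi_0)^2-C\gamma^2 .
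\]
On the other hand $S=\sum_a\{w(\pi_0a)-w(a)\}$, so $|\E S|\le C\gamma\Lambda(\pi_0)$ and $|S|\le C\Lambda(\pi_0)$. The bound on $\E S$ yields $\Lambda(\pi_0)\le C\gamma$. The bound on $S$ then yields $\Lambda(\pi)\le C\sqrt\gamma$. Distinct points of $\A$ are a fixed distance apart, so $\pi=\pi_0$ when $\gamma$ is small. It follows that $|V(a)|\le C\gamma$ for all $a\in\A$.

\emph{Curvature.} Let $a$ be a peak, and put $A_j=DT_j(a)$ and $L=A_2^{-1}A_1$. The chain rule gives
\[
D^2(f\circ T_j)=DT_j\,D^2f(T_j)\,DT_j+O(|\nabla f(T_j)|).
\]
Use this for $j=2$ at $a$, and for $j=1$ at $G^{-1}(a)=a+O(\gamma)$. Both formulas involve $f$ at the point $T_2(a)$, where $\nabla f=O(\gamma)$. Eliminating $D^2f$ gives
\[
D^2\phi_2(a)=L^{-\top}D^2\phi_1(a)L^{-1}+O(\gamma).
\]
For small $\gamma$, the matrices $\Sigma_j=-D^2\phi_j(a)^{-1}$ are therefore positive definite and satisfy $\Sigma_2=L\Sigma_1L^\top+O(\gamma)$.

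Let $Z=A_1-A_2=DV(a)$ and $z=\Sigma_2-\Sigma_1$. Using $A_2L=L^\top A_2=A_1$, one checks that
\[
L-I=A_2^{-1}Z,\qquad L^\top ZL-Z=(L-I)^\top(A_1+A_2)(L-I).
\]
Consequently $|z|\le C(|Z|+\gamma)$ and
\[
\operatorname{tr}(zZ)\ge\operatorname{tr}\{(L^\top ZL-Z)\Sigma_1\}-C\gamma|Z|\ge\kappa|Z|^2-C\gamma|Z| .
\]
Since $|\E Z|\le C\gamma$, Lemma~\ref{avg} gives $|Z|\le C\gamma$.
\end{proof}

In local arguments we translate the critical point under study to the origin. At a peak, put
\[
H=-D^2\phi(0),\qquad B=DT_1(0)^{-1}H,\qquad\mathcal Lq=(Bx)\cdot\nabla q .
\]
By \eqref{fields}, $b(x)=-Bx+O(|x|^2)$. The random operator $\mathcal L$ acts on the space $\mathcal P_k$ of homogeneous polynomials of degree $k\ge1$.

\begin{lemma}[Higher order terms]\label{jets}
Let $q\in\mathcal P_k$ be deterministic, and let $W\in\mathcal P_k$ be random and bounded. If $|q+\mathcal LW|\le t$ and $|\E W|\le t$, then $|q|+|W|\le Ct$, where $C=C(\phi,M,k)$.
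\end{lemma}

\begin{proof}
In the deterministic coordinates $y=H^{1/2}x$, we have $\mathcal L=\sum_{j,l}P_{jl}\,y_l\partial_j$, where the symmetric matrix $P=H^{1/2}DT_1(0)^{-1}H^{1/2}$ satisfies $P\succeq\kappa I$. Use the Fischer inner product \citep[see][]{Sh89}, in which monomials are orthogonal and $|y^\alpha|^2=\alpha!$. Multiplication by $y_l$ is adjoint to $\partial_l$. With Euler's identity, this gives
\[
\langle\mathcal LW,W\rangle=\sum_{j,l}P_{jl}\langle\partial_jW,\partial_lW\rangle\ge\kappa\sum_j|\partial_jW|^2=\kappa k|W|^2 .
\]
The operator $\mathcal L$ is uniformly bounded on $\mathcal P_k$. Apply Lemma~\ref{avg} with $z=-q$ and $Z=W$.
\end{proof}

The last lemma transfers high order vanishing from $\psi$ to $V$. It is the reason why the warps in Theorem~\ref{ident} need only two derivatives.

\begin{lemma}[Transport of vanishing]\label{transport}
Let $\gamma=0$. Let $0$ be a critical point, put $c=\phi(0)$, and normalise $w(0)=0$. Suppose that $DV(0)=0$, and that $V=0$ on the part of $\{\phi\ge c\}$ in a deterministic neighbourhood of $0$. If $\psi(x)=O(|x|^k)$ with $k\ge2$, then on a deterministic neighbourhood of $0$,
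\[
|w(x)|\le C|x|^k,\qquad|V(x)|\le C|x|^{k/2}.
\]
Here $C$ may also depend on $k$ and $\psi$.
\end{lemma}

\begin{proof}
By the Morse lemma, each point of $\{\phi\ge c\}$ near $0$ is joined to $0$ by a short smooth arc within that set. So $w=0$ at these points. Since $|V(x)|\le C|x|^2$, \eqref{fields} shows that on a deterministic ball about $0$,
\[
|\beta(x)|\le C|x|,\qquad\beta\cdot\nabla\phi(x)\ge\kappa|x|^2 .
\]
Put $h=c-\phi$, so that $|h(x)|\le C|x|^2$. Take a small $x$ with $h(x)>0$, and let $x(t)$ be the trajectory of $\beta$ starting at $x$. While it lies in the ball and $h>0$,
\[
\frac d{dt}\sqrt{h(x(t))}=-\frac{\beta\cdot\nabla\phi}{2\sqrt h}\le-\kappa|x(t)| .
\]
Hence $\int|x(t)|\,dt\le C|x|$, and the length of the trajectory is at most $C|x|$. In particular $|x(t)|\le C|x|$, so the trajectory does not leave the ball. Either it reaches $\{h=0\}$ at a finite time $t_*$, or it runs for all time and converges to $0$. In the second case put $t_*=\infty$. In both cases $w=0$ at its endpoint, so \eqref{scalar} gives
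\begin{equation}\label{along}
w(x)=-\int_0^{t_*}\psi(x(t))\,dt .
\end{equation}
Therefore $|w(x)|\le C|x|^{k-1}\int_0^{t_*}|x(t)|\,dt\le C|x|^k$.

Finally, $D^2w$ is bounded. Taylor's formula gives $|\nabla w(x)|\le2s^{-1}\sup_{|y-x|\le s}|w(y)|+Cs$, and we take $s=|x|^{k/2}$.
\end{proof}

\subsection{Identifiability}

\begin{proposition}\label{exact}
Let $\phi_1$ be Morse, let $\phi_2\in C^\infty(Q)$, and let $T_1,T_2$ be random elements of $\T_M$. If $\phi_1\circ T_1^{-1}=\phi_2\circ T_2^{-1}$ almost surely and $\E T_1=\E T_2$, then $T_1=T_2$ almost surely and $\phi_1=\phi_2$.
\end{proposition}

\begin{proof}
Here $\gamma=0$. We use induction on $d$. By Lemma~\ref{faces}, the hypotheses pass to the proper faces, so $V=0$ on $\partial Q$. For $d=1$ this holds because the endpoints are fixed.

Call $a\in\A$ \emph{settled} if, for every $k$, there is a deterministic $C_k$ with $|V(x)|\le C_k|x-a|^k$ on $Q$. Since $V$ is bounded, it is enough to check this near $a$. Letting $\eta\to0$ in Lemma~\ref{energy} gives
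\begin{equation}\label{descent}
\text{all }a\in\A\text{ with }\phi(a)>c\text{ are settled}\quad\Longrightarrow\quad V=0\text{ on }\{\phi>c\}.
\end{equation}
We show that all critical points are settled, in decreasing order of height. Let $0\in\A$ and $c=\phi(0)$, and assume that all higher critical points are settled. It suffices to verify the hypotheses of Lemma~\ref{transport} for every $k$.

\emph{Case 1: $0$ is not a peak.} By \eqref{descent} and \eqref{scalar}, $V$ and $\psi$ vanish on the relatively open set $\{\phi>c\}$. So $V$, $DV$ and all derivatives of $\psi$ vanish on its closure. The closure contains $0$, because $D^2\phi(0)$ has a positive eigenvalue. It also contains the other nearby points of $\{\phi=c\}$, because they are regular. Thus Lemma~\ref{transport} applies for every $k$.

\emph{Case 2: $0$ is a peak.} Lemma~\ref{peak} gives $V(0)=0$ and $DV(0)=0$. Near $0$, the set $\{\phi\ge c\}$ is the single point $0$. By \eqref{fields} and \eqref{scalar},
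\[
\beta(x)=-Bx+O(|x|^2),\qquad\psi(x)=O(|x|^3).
\]
Suppose that $\psi=q+O(|x|^{k+1})$ with $q\in\mathcal P_k$ and $k\ge3$. We show that $q=0$.

Near a peak, $h=c-\phi$ is comparable to $|x|^2$. Along trajectories of $\beta$ we therefore have $\dot h\le-\kappa h$. Also $t_*=\infty$ in \eqref{along}, since $0$ is an equilibrium. Fix $x\in\R^d$. For small $s>0$, write the trajectory starting at $sx$ as $s\,x_s(t)$. Then $|x_s(t)|\le Ce^{-\kappa t}|x|$ and $\dot x_s=-Bx_s+O(s|x_s|^2)$. By Gronwall's inequality, $x_s(t)\to e^{-tB}x$ as $s\to0$. Dominated convergence in \eqref{along} gives
\[
s^{-k}w(sx)\longrightarrow W(x):=-\int_0^\infty q(e^{-tB}x)\,dt .
\]
The function $W$ is a bounded random element of $\mathcal P_k$, and $\mathcal LW=-q$. We have $\E w=0$, because $w(0)=0$ and $\E\nabla w=0$. By Lemma~\ref{transport}, $s^{-k}w(sx)$ has a deterministic bound. Hence $\E W=0$, and Lemma~\ref{jets} with $t=0$ gives $q=0$. By induction on $k$, $\psi$ vanishes to infinite order at $0$. So Lemma~\ref{transport} again applies for every $k$.

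All critical points are thus settled. Taking $c=\min\phi-1$ in \eqref{descent} gives $V=0$ on $Q$. Then $\psi=0$ by \eqref{scalar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ident}]
The reverse implication is immediate. For the forward one, draw $\wX$ from the common law. Then draw each triple $(\zeta_j,\xi_j,T_j)$ from its regular conditional law given the observed image. This puts both models on one probability space, with $\wX=X_1\circ T_1^{-1}=X_2\circ T_2^{-1}$.

By Lemma~\ref{faces}, each warp fixes the vertex $0$ and is an increasing diffeomorphism on each edge. The normalisation therefore gives
\[
\zeta_j=\wX(0),\qquad|\xi_j|=\|\wX-\wX(0)\|_0,\qquad\operatorname{sign}\xi_j=\operatorname{sign}\partial_1\wX(0).
\]
So $\zeta_1=\zeta_2$, $\xi_1=\xi_2$ and $\phi_1\circ T_1^{-1}=\phi_2\circ T_2^{-1}$. Apply Proposition~\ref{exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigid}]
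Write $T_j=\nabla u_j$, $w=u_1-u_2$ and $G=T_2^{-1}\circ T_1$. Then $\phi\circ G=\phi$. Since $T_2(Gx)=T_1(x)$, strict convexity gives, as in \eqref{convex},
\begin{equation}\label{dc}
w(Gx)>w(x)\quad\text{unless }Gx=x .
\end{equation}
This is the monotonicity behind the difference-of-convex algorithm \citep{PL97}. Note that $Gx=x$ means $\nabla w(x)=0$.

A maximiser of $\phi$ on a connected component of $\{\phi\ge c\}$ belongs to $\mathcal K$. There are therefore finitely many components. The homeomorphism $G$ permutes them, so some power of $G$ preserves each one. By \eqref{dc}, $\nabla w=0$ at every point where $w$ attains its maximum or minimum on a component.

Let $c_1>\dots>c_m$ be the values of $\phi$ on $\mathcal K$, and put $c_{m+1}=\min\phi-1$. We prove by induction on $j$ that
\begin{equation}\label{finite}
w(\{\phi\ge c_j\})\subset w(\mathcal K).
\end{equation}
For $j=1$, the set $\{\phi\ge c_1\}$ lies in $\mathcal K$. Assume \eqref{finite} for some $j\le m$. For $c\in(c_{j+1},c_j)$ and $a\in\mathcal K$ with $\phi(a)\ge c_j$, let $K_a(c)$ be the component of $\{\phi\ge c\}$ containing $a$. These sets cover $\{\phi\ge c\}$. Put $\mu(c)=\max_{K_a(c)}w$.

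We claim that $\mu$ is constant. Let $v(x)=\Pi(x+\nabla\phi(x))-x$, where $\Pi$ is the projection onto $\Omega$. This continuous field vanishes exactly on $\mathcal K$ and satisfies $\nabla\phi\cdot v\ge|v|^2$. Fix a compact interval $J\subset(c_{j+1},c_j)$. By compactness there are $\kappa>0$ and $s_0\in(0,1]$ such that
\[
\phi(x+sv(x))\ge\phi(x)+\kappa s\qquad\text{whenever }\phi(x)\in J\text{ and }0\le s\le s_0 .
\]
Take $c<c'$ in $J$ with $c'-c\le\kappa s_0$. The continuous map $R(x)=x+\kappa^{-1}(c'-\phi(x))_+v(x)$ sends $\{\phi\ge c\}$ into $\{\phi\ge c'\}$ and fixes $a$. It therefore sends $K_a(c)$ into $K_a(c')$. It moves points by at most $C(c'-c)$. If $x$ maximises $w$ on $K_a(c)$, then $\nabla w(x)=0$, and so
\[
0\le\mu(c)-\mu(c')\le w(x)-w(Rx)=o(c'-c).
\]
The estimate is uniform on $J$, because $\nabla w$ is uniformly continuous. This proves the claim.

As $c\uparrow c_j$, the sets $K_a(c)$ decrease to a compact connected subset of $\{\phi\ge c_j\}$ containing $a$. By \eqref{finite}, $w$ equals $w(a)$ on that subset. Hence $\mu\equiv w(a)$. The same argument applies to the minimum, so $w=w(a)$ on $K_a(c)$. It follows that $w$ takes values in $w(\mathcal K)$ on $\{\phi>c_{j+1}\}$ and on its closure. Every other point of $\{\phi\ge c_{j+1}\}$ is a local maximum, and so lies in $\mathcal K$. This proves \eqref{finite} for $j+1$.

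For $j=m+1$, \eqref{finite} says that $w(\Omega)$ is finite. So $w$ is constant and $T_1=T_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Suppose all matrices in $\mathcal J$ are symmetric. They are positive definite, since each is joined to $I$ by a segment of invertible symmetric matrices. By the Poincar\'e lemma, every admissible warp is the gradient of a strictly convex function. The assumed bounds place these warps in one class $\T_{M'}$, so Theorem~\ref{ident} applies.

Suppose instead that some $A\in\mathcal J$ has antisymmetric part $W\ne0$. By Counterexample~\ref{twist}, it suffices to show that $I$ is an interior point of $\mathcal J$. If it is not, there is a matrix $Z\ne0$ with $\operatorname{tr}\{Z^\top(A'-I)\}\ge0$ for all $A'\in\mathcal J$. Since $\mathcal J$ contains all symmetric matrices near $I$, $Z$ is antisymmetric. After conjugating $A$ by a permutation, we may assume that $Z_{jl}W_{jl}\ne0$ for some $j<l$. Conjugating by diagonal sign matrices gives
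\[
\sum_{j<l}s_js_lZ_{jl}W_{jl}\ge0\qquad\text{for all }s\in\{-1,1\}^d .
\]
For uniform random signs, this sum has mean zero and positive variance. That is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rank}]
Couple the models as in the proof of Theorem~\ref{ident}. By Lemma~\ref{faces}, $\iota(X_1)=\iota(X_2)$. Up to null sets, this common variable generates the same $\sigma$-field as each $X_j$. Conditionally on it, $X_1$ and $X_2$ are deterministic Morse functions and both warps have mean $\Id$. Proposition~\ref{exact}, applied to the conditional law, gives $X_1=X_2$ and $T_1=T_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{manifold}]
Couple the models as before. The minimum and maximum of $\wX$ determine $\zeta_j$ and $\xi_j$, so $f=\phi_1\circ T_1^{-1}=\phi_2\circ T_2^{-1}$. We verify the facts on which the proof of Proposition~\ref{exact} rests.

The first and second order conditions in \eqref{cconvex} at $y=x$ give
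\[
\nabla u_j(x)=-\nabla_x\mathsf c(x,T_jx)=\log_xT_j(x),\qquad A_j(x):=\nabla^2u_j(x)+\nabla_x^2\mathsf c(x,T_jx)\succeq M^{-1}I .
\]
Differentiating the first identity gives $DT_j=J_jA_j$, where $J_j$ is the differential of $\exp_x$ at $\nabla u_j(x)$. The distance from the cut locus bounds $A_j$, $J_j$ and $J_j^{-1}$ uniformly. So $f$ is uniformly bounded in $C^2$.

Put $w=u_1-u_2$ and $V=\nabla w$, so that $\E V=0$. Let $F(x,v)=f(\exp_xv)$. Then $\phi_j(x)=F(x,\nabla u_j(x))$. Define
\[
b=\nabla_vF(x,\nabla u_1)=J_1^\top\nabla f(T_1)=A_1^{-1}\nabla\phi_1,\qquad\beta=\int_0^1\nabla_vF(x,\nabla u_1-sV)\,ds .
\]
Then \eqref{fields} holds with $A_1$ in place of $DT_1$, and \eqref{scalar} holds with $e=0$. Moreover
\[
\nabla\phi_j=\nabla_xF(x,\nabla u_j)+\nabla^2u_j\,\nabla_vF(x,\nabla u_j),
\]
where $\nabla_xF$ is the horizontal gradient. Subtracting these two identities gives \eqref{vector}, with the covariant derivative along $b$. The proof of Lemma~\ref{energy} now applies, with geodesic distances and no boundary term.

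For Lemma~\ref{peak}, let $G=T_2^{-1}\circ T_1$. It maps the critical set $\A$ of $\phi_1$ onto that of $\phi_2$. Add \eqref{cconvex} for $T_1$ at $(x,y)=(a,Ga)$ and for $T_2$ at $(x,y)=(Ga,a)$. This gives
\[
w(Ga)-w(a)\ge M^{-1}\mathrm{dist}(a,Ga)^2 .
\]
The sum of the left sides over $\A$ has mean zero, since both critical sets are deterministic and $\E V=0$. So $Ga=a$ and $V(a)=0$ on $\A$. At a peak we then have $J_1=J_2=J$, $A_1-A_2=\nabla^2w$ and $\nabla^2\phi_j=A_jJ^\top\nabla^2f\,JA_j$. Thus $\Sigma_2=L\Sigma_1L^\top$ with $L=A_2^{-1}A_1$. The last paragraph of the proof of Lemma~\ref{peak} gives $\nabla^2w(a)=0$.

Lemmas~\ref{jets} and~\ref{transport} are local. In normal coordinates at a critical point, their proofs use only \eqref{fields}, the identity $\psi=dw(\beta)$, and the bound on the third derivatives of $w$. They therefore hold, with $B=A_1^{-1}H$. The descent in Proposition~\ref{exact} now gives $V=0$, and no induction on the dimension is needed.
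\end{proof}

\subsection{Stability and rates}

We use the Gagliardo--Nirenberg inequality on $Q$ in the following form. For each $k$ and $\epsilon\in(0,1)$ there are $m$ and $C$ such that
\begin{equation}\label{GN}
\|h\|_k\le C\|h\|_{L^2}^{1-\epsilon}\|h\|_m^{\epsilon}\qquad\text{for all }h\in C^\infty(Q).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{stable}]
All derivatives of $f,e,V,\psi,\beta$ have deterministic bounds, so we may assume that $\delta>0$ is small. Call a quantity \emph{negligible} if, for every $\epsilon>0$, its root mean square is at most $C_\epsilon\delta^{1-\epsilon}$. The constant may depend on $\phi$, $\mathbf M$ and the orders of the derivatives involved, but not on $\delta$, $\phi_2$ or the law of the warps. We first prove that $\|V\|_k$ and $\|\psi\|_k$ are negligible for every $k$.

By induction on $d$ and Lemma~\ref{faces}, $\sup_{\partial Q}|V|$ is negligible. We have $\|e\|_0\le\delta$ and $\|\E V\|_0\le\delta$. By \eqref{GN}, the deterministic numbers $\gamma_k=\operatorname{ess\,sup}\|e\|_k+\|\E V\|_k$, $k\ge2$, are negligible. Take $\gamma=\gamma_2$. We claim that every derivative of $V$ is negligible at every point of $\A$.

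\emph{Peaks.} Put the peak at $0$. Lemma~\ref{peak} treats orders $0$ and $1$. Let $k\ge3$, and suppose that the derivatives of $V$ at $0$ of order at most $k-2$ are $O(\gamma_k)$. The definition of $\beta$ gives $\beta(0)=O(\gamma)$ and $D\beta(0)=-B+O(\gamma)$. Write $\psi_{[k]}$ and $w_{[k]}$ for the Taylor terms of degree $k$. Comparing terms of degree $k$ in \eqref{scalar}, we get
\[
\psi_{[k]}+\mathcal Lw_{[k]}=O(\gamma_k).
\]
Also $\E w_{[k]}=O(\gamma_k)$. By Lemma~\ref{jets}, $w_{[k]}=O(\gamma_k)$. This bounds the derivatives of $V$ of order $k-1$, and induction on $k$ proves the claim at peaks.

\emph{Descent.} Suppose that the claim holds at all critical points above the level $c$. Fix $\theta>0$ and put $\eta=\delta^\theta$. Expand $V$ at those points by Taylor's formula, with remainder $O(\eta^m)$ for some $m\ge1/\theta$. This shows that the variable $\sigma$ of Lemma~\ref{energy} is negligible, with constants depending on $\theta$. Hence, for every $\epsilon>0$,
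\begin{equation}\label{above}
\Big(\E\int_{\{\phi\ge c+\eta^2\}}|V|^2\Big)^{1/2}\le C_{\theta,\epsilon}\,\delta^{1-\epsilon-p\theta/2}.
\end{equation}
The exponent $p$ does not depend on $\theta$.

Let $0$ be a critical point at level $c$ that is not a peak. Choose a unit vector $v$ with $v^\top D^2\phi(0)v>0$. For a large constant $K$ and all small $\eta$, Taylor's formula shows that the ball $O_\eta$ with centre $K\eta v$ and radius $\eta$ lies in $\{\phi\ge c+\eta^2\}$. All norms on the polynomials of degree below $m$ are equivalent. Applying this to the rescaled Taylor polynomial of $V$ at $0$ gives, for $|\alpha|<m$,
\[
\eta^{|\alpha|}|\partial^\alpha V(0)|\le C_m\big(\eta^{-d/2}\|V\|_{L^2(O_\eta)}+\eta^m\big).
\]
Take $m>\max(|\alpha|,1/\theta)$. By \eqref{above}, the root mean square of $\partial^\alpha V(0)$ is at most
\[
C_{\theta,\epsilon,\alpha}\,\delta^{1-\epsilon-\theta(|\alpha|+(p+d)/2)} .
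\]
As $\theta$ and $\epsilon$ are arbitrary, $\partial^\alpha V(0)$ is negligible. The claim follows after finitely many levels.

Now use \eqref{above} with $c=\min\phi-1$. It shows that $\|V\|_{L^2}$ is negligible. By \eqref{GN} and Jensen's inequality, so is each $\|V\|_k$. By \eqref{scalar}, so is each $\|\psi\|_k$. Since $\psi$ is deterministic, this is the asserted bound for the templates.

\emph{The almost sure bound.} Fix an outcome for which the hypothesis holds, and let $S_1,S_2$ be the two warps at that outcome. Then
\[
\|\phi\circ S_1^{-1}-\phi\circ S_2^{-1}\|_0\le\delta':=\delta+\|\psi\|_0 .
\]
Consider the random pair equal to $(S_1,S_2)$ or $(S_2,S_1)$, each with probability $1/2$, and take both templates equal to $\phi$. The two warps have equal means. The mean square bound just proved gives $\|S_1-S_2\|_k\le C_\epsilon(\delta')^{1-\epsilon}$. Since $\delta'$ is deterministic and negligible, the theorem follows.
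\end{proof}

\begin{proof}[Proof of Theorem~\ref{rates}]
Put $\Delta=\rho+\|\overline T-\Id\|_0$. The estimation errors are bounded, so we may assume that $\Delta$ is small. Write $f_i=\phi\circ T_i^{-1}$ and $\widehat f_i=\widehat\phi\circ\widehat T_i^{-1}$. At the true parameters, \eqref{criterion} equals $\Delta$. Hence
\[
\|\widehat\zeta_i+\widehat\xi_i\widehat f_i-\zeta_i-\xi_if_i\|_0\le2\Delta,\qquad\Big\|\frac1n\sum_i(\widehat T_i-T_i)\Big\|_0\le2\Delta .
\]
Evaluation at the vertex $0$ gives $|\widehat\zeta_i-\zeta_i|\le2\Delta$. Since $\|\widehat f_i\|_0=\|f_i\|_0=1$, we then have $\big||\widehat\xi_i|-|\xi_i|\big|\le4\Delta$. So $\|s_i\widehat f_i-f_i\|_0\le8\Delta/\xi_0$ for some sign $s_i$.

By Lemma~\ref{faces} and the normalisation, $\partial_1(\widehat f_i+f_i)(0)\ge\partial_1\phi(0)/M_2>0$. In view of \eqref{GN}, this excludes $s_i=-1$ when $\Delta$ is small. Now apply Theorem~\ref{stable} to the templates $\phi,\widehat\phi$ and the pair $(T_i,\widehat T_i)$, with the index $i$ uniform on $\{1,\dots,n\}$. This proves the first assertion.

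For the second, take an integer $s>d/2$. The Sobolev embedding and independence give
\[
\E\|\overline T-\Id\|_0^2\le C\,\E\|\overline T-\Id\|_{H^s}^2=\frac Cn\,\E\|T_1-\Id\|_{H^s}^2\le\frac{C'}n .\qedhere
\]
\end{proof}

\end{document}
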